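# An optimal estimation procedure for the index of Linnik-type distributions with unknown mixing law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linnik random variable is a symmetric $\alpha$-stable process observed at an independent exponential time. We estimate $\alpha$ when the law of that time is unknown and is only assumed to have a light tail. The asymptotic minimax mean squared error is found, with its exact constant, in every dimension. Under an exponential moment condition the optimal rate is $(\log n)/\sqrt n$. It is attained by the root of a single moment equation, which is shown to be asymptotically normal.

## 1 Introduction

The Linnik distribution, with characteristic function (ch.f.) $(1+|\gamma\lambda|^\alpha)^{-1}$, is a standard model for heavy-tailed data that are sums of a random number of small terms, such as financial returns. Its parameters were estimated from the empirical ch.f. in [1, 14], from fractional moments in [15], and from log-moments by Cahoy [5]. The last procedure needs no preselected constants and gives

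$$\hat\alpha_C=\pi\{3(\hat\sigma^2-\pi^2/12)\}^{-1/2},\tag{1.1}$$

where $\hat\sigma^2$ is the sample variance of the $\log|X_i|$. It rests on the representation of [7],

$$X\stackrel d=W^{1/\alpha}S,\tag{1.2}$$

where $S$ has ch.f. $\exp(-|\lambda|^\alpha)$ and $W$ is an independent exponential variable with mean $\gamma^\alpha$.

The exponential law of $W$ expresses the assumption that the number of terms is geometric. Other laws give the symmetric $\nu$-stable distributions [16], among them the stable, generalized Linnik and fractional stable [4] distributions. The estimator (1.1) is sensitive to this assumption. Since $\operatorname{Var}\log|S|=\pi^2(\alpha^2+2)/(12\alpha^2)$, it converges under (1.2) to

$$\alpha\,\{1/2+3\pi^{-2}\operatorname{Var}\log W\}^{-1/2}.$$

The effect is visible in data. For S&P 500 returns, [6] reports the inadmissible estimate 2.445 with an exponential $W$, and 1.915 with a gamma $W$.

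Tail-index estimators avoid a parametric assumption on $W$, but [5] points out that they use only part of the sample. For $\alpha\ne1$ the tail of $X$ has a second term of order $x^{-2\alpha}$, so Hill's estimator [13] converges at best at the rate $n^{-1/3}$ [11]. That rate is optimal when only a second-order tail expansion is known [9, 12].

Two related problems have also been studied. The law of $W$ is estimated by Mellin transforms in [3], with the underlying Lévy process known. Minimax rates for the jump activity of a time-changed Lévy process are derived in [2], with the Lévy process itself nonparametric. We know of no earlier result giving the optimal rate for $\alpha$ in (1.2) when the law of $W$ is unknown.

Our aim is to determine exactly how much accuracy is lost when that law is left unspecified. Let $X_1,\dots,X_n$ be independent copies of (1.2) in $\mathbb R^d$, $d\ge1$, where $|\lambda|$ is now the Euclidean norm and $W>0$ has law $G$. The scale parameter is absorbed in $G$. Fix $\beta,K,m_0>0$ and $\kappa\in(0,\infty]$, put $Q(w)=(w/\beta)^\kappa$, and let $\mathcal G$ be the class of all $G$ with

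$$\int e^{Q}\,dG\le K,\qquad m(G):=\int w\,G(dw)\ge m_0.\tag{1.3}$$

Define

$$\mu=\frac2\pi\int_0^{\pi/2}\sin^\kappa\theta\,d\theta,\qquad b(\ell)=\beta(\mu\ell)^{1/\kappa},\qquad T(\ell)=\frac2\pi\,\frac{\kappa}{\kappa+1}\,\ell\,b(\ell),$$

$$v(\alpha)=\frac{\alpha^2\,\Gamma(d/2)}{\Gamma(1-\alpha/2)\,\Gamma((d+\alpha)/2)}.$$

The case $\kappa=\infty$ means $W\le\beta$. There $Q=0$ on $(0,\beta]$, $Q=\infty$ beyond, $\mu=0$, $b(\ell)=\beta$ and $\kappa/(\kappa+1)=1$.

**Theorem 1.** *Let $I\subset(0,2)$ be a compact interval of positive length, and let $G_0$ satisfy both inequalities in (1.3) strictly. Then*

$$\lim_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{\alpha\in I,\ G\in\mathcal G}\ \frac{n\,m(G)}{v(\alpha)\,T(\frac12\log n)}\ \mathbf E_{\alpha,G}(\hat\alpha-\alpha)^2=1,$$

*where the infimum is over all estimators. For any $\alpha_0\in I$ and $\delta>0$, the limit is unchanged if the supremum is restricted to $|\alpha-\alpha_0|<\delta$ and $\|G-G_0\|_{TV}<\delta$.*

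The loss relative to a parametric model is therefore only logarithmic. By the last assertion, it is already incurred in every neighborhood of a Linnik law. Table 1 gives three cases.

*Table 1. Asymptotic minimax mean squared error, in units of $\beta v(\alpha)/m(G)$.*

| Condition on $W$ | $\kappa$ | Risk |
|---|---|---|
| exponential moment | $1$ | $(\log n)^2/(2\pi^2n)$ |
| sub-Gaussian tail | $2$ | $(\log n)^{3/2}/(3\pi n)$ |
| bounded | $\infty$ | $(\log n)/(\pi n)$ |

Section 2 collects consequences of the stable representation. Section 3 constructs the estimator. Its asymptotic normality, interval estimates and the upper bound in Theorem 1 are obtained in Section 4. Section 5 proves the lower bound, and Section 6 discusses extensions.

## 2 Stable representation of the random vector $X$

The letters $C,c,N$ denote positive constants that may change from line to line. They do not depend on $n$, and in Sections 2–4 they are uniform for $G\in\mathcal G$ and for $\alpha$ in compact subsets of $(0,2)$.

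We write $q=s+i\tau$, and $\int_{(s)}$ for an integral over the line $\operatorname{Re}q=s$. The Mellin transform $\mathcal Mk(q)=\int_0^\infty k(\xi)\xi^{q-1}d\xi$ is unitary from $L^2(0,\infty)$ onto $L^2(d\tau/2\pi)$ on the line $s=1/2$. Let $p_{\alpha,w}$ be the density of $w^{1/\alpha}S$, so that $X$ has density $f_{\alpha,G}=\int p_{\alpha,w}\,G(dw)$.

The following formula is classical. It comes from writing $S$ as a Gaussian vector times the square root of a positive stable variable, whose moments are given in [20].

**Result 1.** *Let $V=V_\alpha=|S|^{-\alpha}$. For $-d/\alpha<s<1$,*

$$\mathbf EV^{-q}=M_\alpha(q):=\frac{2^{\alpha q}\,\Gamma((d+\alpha q)/2)\,\Gamma(1-q)}{\Gamma(d/2)\,\Gamma(1-\alpha q/2)}.$$

By Stirling's formula, for $j\le2$,

$$|\partial_\alpha^jM_\alpha(q)|\le C(1+|\tau|)^Ne^{-\pi|\tau|/2},\qquad |\partial_\alpha^j(1/M_\alpha(q))|\le C(1+|\tau|)^Ne^{\pi|\tau|/2}.\tag{2.1}$$

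The first bound holds on each vertical line that avoids the poles, and the second for each $s\in(0,1)$. Put

$$c_\alpha=\frac{2^\alpha\,\Gamma((d+\alpha)/2)}{\Gamma(d/2)\,\Gamma(1-\alpha/2)},\qquad D_\alpha(q)=\frac{2^{\alpha/2}\,\Gamma((d+\alpha q)/2)}{\Gamma(d/2)\,\Gamma(1-\alpha(1-q)/2)}.$$

The functions $D_\alpha$, $1/D_\alpha$ and their $\alpha$-derivatives are analytic and of polynomial growth in $\operatorname{Re}q\ge0$. Since $1-q=\bar q$ when $s=1/2$, we have

$$|M_\alpha(q)|=|\Gamma(q)D_\alpha(q)|\quad(s=1/2),\qquad v(\alpha)=\alpha^2c_\alpha/D_\alpha(1)^2.\tag{2.2}$$

Finally, with $\gamma_E$ denoting Euler's constant, define

$$\mathcal Au(w)=\int_0^\infty\{u(w+z)-u(w)-zu'(w)1_{z<1}\}\frac{dz}{z^2}-(1-\gamma_E)u'(w).$$

**Proposition 1.**

*(a) The density $r=r_\alpha$ of $V$ extends analytically to $\operatorname{Re}y>0$, where*

$$|r(y)|\le C(\cos\arg y)^{-N}(1+|y|)^{-1-d/\alpha}.$$

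*For $y>0$ we have $r(y)\ge c(1+y)^{-1-d/\alpha}$ and $|r(y)-c_\alpha|\le C\sqrt y$.*

*(b) The function $P=(1+|x|)^{d+\alpha}p_{\alpha,w}(x)$ satisfies $|\partial_\alpha^jP|\le C(w+1/w)^N$ for $j\le2$. For $w$ in a compact subset of $(0,\infty)$, it is bounded away from zero.*

*(c) The map $w\mapsto p_{\alpha,w}$ extends analytically to $\operatorname{Re}w>0$, with values in $\mathcal H=L^2((1+|x|)^{d+\alpha}dx)$, and*

$$\|p_{\alpha,w}\|_{\mathcal H}\le C(\cos\arg w)^{-N}\big(|w|^{1/2}+|w|^{-d/(2\alpha)}\big).\tag{2.3}$$

*If $\int g^2(1+|x|)^{-d-\alpha}dx<\infty$ and $u(w)=\int g\,p_{\alpha,w}\,dx$, then*

$$\int g\,\partial_\alpha p_{\alpha,w}\,dx=-\frac w\alpha\,\mathcal Au(w),\qquad w>0.\tag{2.4}$$

**Proof.** (a) Mellin inversion gives $r(y)=\frac1{2\pi i}\int_{(1/2)}M_\alpha(q)y^{q-1}dq$. By (2.1) this converges for $\operatorname{Re}y>0$. Moving the line to $s=3/2$, or to $s=-(d+1)/\alpha$, crosses one simple pole in each case. We obtain

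$$r(y)=c_\alpha+O(|y|^{1/2}),\qquad r(y)=c_\alpha'\,y^{-1-d/\alpha}+O(|y|^{-1-(d+1)/\alpha}),$$

where $c'_\alpha>0$ and the implied constants are at most $C(\cos\arg y)^{-N}$. Also $r>0$ on $(0,\infty)$, because $S$ is a Gaussian scale mixture. This proves (a).

(b) With $\omega_d$ the area of the unit sphere,

$$p_{\alpha,w}(x)=\frac\alpha{\omega_d}\,|x|^{-d-\alpha}\,w\,r(w|x|^{-\alpha}).\tag{2.5}$$

The lower bound follows from (a). For $|x|\le1$ the upper bounds follow by differentiating the Fourier inversion formula. For $|x|\ge1$ they follow from (2.1) by differentiating

$$|x|^{d+\alpha}p_{\alpha,w}(x)=\frac\alpha{\omega_d}\Big\{c_\alpha w+\frac1{2\pi i}\int_{(3/2)}M_\alpha(q)\,w^q\,|x|^{\alpha(1-q)}dq\Big\}.$$

(c) Formula (2.5) gives the extension, with

$$|p_{\alpha,w}(x)|\le C(\cos\arg w)^{-N}|w|\,(|w|+|x|^\alpha)^{-1-d/\alpha}.$$

Integration yields (2.3), and hence analyticity in $\mathcal H$.

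Integrating the identity $\int_0^\infty(1_{z<1}-e^{-tz})\,dz/z=\log t+\gamma_E$ in $t$ shows that $\mathcal A$ multiplies $w\mapsto e^{-tw}$ by $t\log t$. For $t=|\lambda|^\alpha$ we have $\partial_\alpha e^{-wt}=-(w/\alpha)\,t\log t\,e^{-wt}$. Fourier inversion therefore gives $\partial_\alpha p_{\alpha,w}=-(w/\alpha)\mathcal Ap_{\alpha,w}$. By (2.3), the integral defining $\mathcal Ap_{\alpha,w}$ converges in $\mathcal H$, and (2.4) follows. ∎

## 3 Moment estimation without the mixing law

We look for a function of $(a,X)$ whose conditional mean given $W=w$ is negligible at $a=\alpha$, for all the values of $w$ that matter under (1.3). We first prescribe this conditional mean and then invert Result 1.

Put $h_n=\exp(-\sqrt{\log n})$. A sequence $(T_n,B_n)$ is called *admissible* if the following hold for large $n$.

- **(A1)** $T_n\to\infty$, $\log T_n=o(\sqrt{\log n})$ and $Q(T_n)\ge\log n$.
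- **(A2)** $B_n$ is analytic in $\operatorname{Re}\zeta>0$ and real on $(0,\infty)$. In that half-plane, $|B_n^{(j)}|\le C_j$ for each $j\ge0$, and $B_n(\zeta)\to e^{-\zeta}$ pointwise.
- **(A3)** $|B_n(T_n/w)|\le n^{-1/2}h_ne^{Q(w)}$ for all $w>0$.

For example,

$$B_n(\zeta)=e^{-\zeta},\qquad T_n=(\log n)^2\log\log n\tag{3.1}$$

is admissible for every $\beta$ and every $\kappa\ge1$, since eventually $T_n/w+Q(w)\ge\log n$ for all $w$.

The variance of our estimator will be proportional to $T_n$. To make $T_n$ as small as possible we use a Blaschke product. Its zeros are the quantiles of an equilibrium measure, a device borrowed from weighted approximation [19].

**Proposition 2.** *There is an admissible sequence with $T_n\sim T(\frac12\log n)$.*

**Proof.** Let $\Lambda(w,t)=\log|(w+t)/(w-t)|\ge0$ for $w,t>0$, and let

$$\rho_b(dt)=\frac2{\pi^2}\,\frac{b\,dt}{t\sqrt{b^2-t^2}},\qquad 0<t<b.$$

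Differentiation in $x$ shows that

$$\int_0^{\pi/2}\log\frac{1+x\sin\theta}{1-x\sin\theta}\,\frac{d\theta}{\sin\theta}=\pi\arcsin x,\qquad |x|<1.$$

Continue this identity through the upper half-plane and take real parts at $x=b/w$. This gives

$$\int\Lambda(w,t)\,\rho_b(dt)=1-\frac2\pi\arccos\min(1,b/w).\tag{3.2}$$

We also have $\int t\,\rho_b(dt)=b/\pi$ and $\int\Lambda(w,t)^4\rho_b(dt)\le C$. For the last bound, note that $\int_0^\infty\Lambda(w,t)^j\,dt/t$ is finite and independent of $w$ for each $j\ge1$. Use $j=4$ on $(0,b/2)$, and Hölder's inequality with $j=12$ on $(b/2,b)$.

Now take

$$\ell=\tfrac12\log n+2\sqrt{\log n},\qquad T_n=T(\ell),\qquad \rho=\int_0^\ell\rho_{b(y)}\,dy.$$

Then (A1) holds and $2\int t\,\rho(dt)=T_n$. For $\kappa<\infty$, the set $\{y>0:b(y)<w\cos\theta\}$ has length $Q(w)\cos^\kappa\theta/\mu$. Hence (3.2) gives

$$\int\Lambda(w,t)\,\rho(dt)\ge\ell-\frac2\pi\int_0^{\pi/2}\frac{Q(w)\cos^\kappa\theta}\mu\,d\theta=\ell-Q(w).$$

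For $\kappa=\infty$ the same lower bound is immediate from (3.2).

The measure $\rho$ has infinite mass near zero. Define $b(\ell)=w_0>w_1>\cdots$ by $\rho((w_{j+1},w_j])=1$, put $t_j=w_j/T_n$, and set

$$B_n(\zeta)=\prod_{j\ge0}\frac{1-t_j\zeta}{1+t_j\zeta}.$$

Here $t_0\to0$ and $1\le2\sum t_j\le1+2t_0$, so $B_n(\zeta)\to e^{-\zeta}$. In the right half-plane, the $i$th derivative of the $j$th factor is at most $i!(2t_j)^i$ in modulus. Leibniz's rule gives $|B_n^{(i)}|\le i!(2\sum t_j)^i$, which proves (A2).

For (A3) we may assume that $w$ is not one of the $w_j$. The function $\Lambda(w,\cdot)$ increases on $(0,w)$ and decreases on $(w,\infty)$. On a cell $(w_{j+1},w_j]$ not containing $w$, it is thus bounded by its value at the endpoint nearest to $w$. These endpoints are distinct. By Hölder's inequality, a cell containing $w$ contributes at most $C\ell^{1/4}$ to $\int\Lambda\,d\rho$. Therefore

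$$-\log|B_n(T_n/w)|=\sum_j\Lambda(w,w_j)\ge\ell-Q(w)-C\ell^{1/4},$$

which implies (A3). ∎

Fix an admissible sequence and a number $\eta>0$. Constants may depend on both. For $0<a<2$ define

$$A_a(q)=\frac{D_a(q)\,e^{-\eta(\sqrt q-1)}}{q\,D_a(1)},\qquad \varphi_a(y)=\frac1{2\pi i}\int_{(1/2)}A_a(q)\,y^{q-1}dq,$$

$$\Phi_a(\zeta)=\int_0^\infty e^{-\zeta y}\varphi_a(1+y)\,dy,\qquad U_{n,a}=B_n\Phi_a,$$

$$k_{n,a}(\xi)=\frac1{2\pi i}\int_{(1/2)}\frac{\mathcal MU_{n,a}(q)}{M_a(q)}\,\xi^{-q}dq.\tag{3.3}$$

Also put

$$e(\eta)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{|e^{-\eta(\sqrt q-1)}|^2}{|q|^2}\,d\tau,\qquad q=\tfrac12+i\tau.$$

Since $\operatorname{Re}\sqrt q\ge1/\sqrt2$ on this line, $e(\eta)\le\exp\eta$.

**Proposition 3.** *The following hold uniformly for $a$ in compact subsets of $(0,2)$, for each $i\le2$ and $j\ge0$.*

*(a) For every $s>0$, both $|\partial_a^i(\zeta\partial_\zeta)^j\Phi_a|$ and $|\partial_a^i(\zeta\partial_\zeta)^jU_{n,a}|$ are at most $C|\zeta|^{-s}$ in $\operatorname{Re}\zeta>0$.*

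*(b) For every $s\in(0,1)$, $|\partial_a^i(\xi\partial_\xi)^jk_{n,a}(\xi)|\le C\xi^{-s}$. Moreover, $\mathbf Ek_{n,a}(\zeta V_a)=U_{n,a}(\zeta)$ for $\zeta>0$.*

*(c) $\int_0^\infty U_{n,a}\to1$ and $\int_0^\infty k_{n,a}^2\to e(\eta)/D_a(1)^2$.*

**Proof.** We treat $i=0$, since differentiation in $a$ only adds factors polynomial in $q$.

(a) The function $A_a$ decays faster than any power in $\operatorname{Re}q>0$. So $\varphi_a$ is smooth, and its defining line may be moved to any $s>0$. Letting $s\to\infty$ shows that $\varphi_a=0$ on $(0,1)$. Consequently $\chi(y)=\varphi_a(1+y)$ satisfies

$$|\chi^{(l)}(y)|\le Cy^{s-1-l},\qquad y>0,$$

for every $s>0$ and $l\ge0$. The map $\chi\mapsto-(y\chi)'$ preserves these bounds, and it corresponds to $\zeta\partial_\zeta$ under the Laplace transform.

For any such $\chi$, split the Laplace integral by a smooth cutoff at $y=1/|\zeta|$. Bound the inner part directly, and integrate the outer part by parts more than $s$ times. Both parts are $O(|\zeta|^{-s})$. This proves the bound for $\Phi_a$, and (A2) transfers it to $U_{n,a}$.

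(b) In $\mathcal MU_{n,a}(q)$, rotate the ray of integration to $\arg\zeta=\theta$ and integrate by parts $j$ times. By (a), the result is at most $C|q|^{-j}e^{-\theta\tau}$ in modulus, uniformly for $|\theta|<\pi/2$. Let $\theta\to\pm\pi/2$ and use (2.1). We find that

$$|\mathcal MU_{n,a}(q)/M_a(q)|\le C|q|^{-j}\tag{3.4}$$

for every $j$ and every $s\in(0,1)$. Moving the line in (3.3) gives the stated bounds. The identity follows from Result 1 and Mellin inversion.

(c) The function $e^{-\zeta}\Phi_a(\zeta)$ is the Laplace transform of $\varphi_a$, so its Mellin transform is $\Gamma(q)A_a(q)$. By (A2) and (a), $\mathcal MU_{n,a}(q)\to\Gamma(q)A_a(q)$ for $\operatorname{Re}q>0$. Taking $q=1$ gives the first limit. The second follows from (3.4), Plancherel's theorem and (2.2). ∎

Our moment equation is

$$\Psi_n(a):=\frac1n\sum_{i=1}^nH_a(X_i)=0,\qquad H_a(x)=k_{n,a}(T_n|x|^{-a}).\tag{3.5}$$

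It is a log-moment equation with an oscillating cutoff. For instance, if $d=a=1$, $B_n=e^{-\zeta}$ and $\eta\to0$, the kernel becomes $\int_\xi^\infty t^{-1}\cos t\,dt$, which behaves like $\log(1/\xi)-\gamma_E$ near zero.

To select a root we use a pilot estimator of the type introduced in [18]. Let $\hat\psi$ be the real part of the empirical ch.f. of the first coordinates, and put

$$\tilde\alpha=\log_2\frac{1-\hat\psi(2n^{-1/4})}{1-\hat\psi(n^{-1/4})}.$$

We define $\hat\alpha$ as the smallest root of (3.5) in $[\tilde\alpha-h_n,\tilde\alpha+h_n]$. If this interval is not inside $(0,2)$ or contains no root, we put $\hat\alpha=1$.

## 4 Asymptotic normality of the estimator $\hat\alpha$

Let

$$\sigma_n^2=\frac{e(\eta)\,v(\alpha)\,T_n}{n\,m(G)},\qquad \hat\sigma_n^2=\frac{\sum_iH_{\hat\alpha}(X_i)^2}{n^2\,\Psi_n'(\hat\alpha)^2}.$$

**Theorem 2.** *For every admissible sequence, uniformly in $\alpha\in I$ and $G\in\mathcal G$,*

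$$\frac{\mathbf E(\hat\alpha-\alpha)^2}{\sigma_n^2}\to1,\qquad \frac{\hat\alpha-\alpha}{\sigma_n}\stackrel d\longrightarrow N(0,1),\qquad \frac{\hat\sigma_n}{\sigma_n}\stackrel P\longrightarrow1.$$

**Proof.** Write $T=T_n$ and $m=m(G)$. Every positive moment of $W$ is bounded over $\mathcal G$. Choose $s>0$ with $12s<\min I$. By Proposition 3(b), for $a$ in a neighborhood of $I$ and $i\le2$,

$$|\partial_a^iH_a(x)|\le C(1+|\log|x||)^2|x|^{as}\le F(x):=C(1+|x|^{3s}),\qquad \mathbf EF(X)^4\le C.\tag{4.1}$$

*The mean.* Proposition 3(b) says that

$$\int H_a\,p_{a,w}\,dx=U_{n,a}(T/w).\tag{4.2}$$

By Proposition 3(a), $|\partial_a^iU_{n,a}(T/w)|\le C|B_n(T/w)|\,w/T$. Use (A3) for $w\le T$. For $w>T$ and large $n$, use $|B_n|\le C$ and $(w/T)e^{-Q(w)}\le e^{-Q(T)}\le1/n$. Then (1.3) gives

$$\int|\partial_a^iU_{n,a}(T/w)|\,G(dw)\le Cn^{-1/2}h_n,\qquad i=0,1.\tag{4.3}$$

In particular, $\mathbf EH_\alpha(X)=O(n^{-1/2}h_n)=o((nT)^{-1/2})$.

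*The second moment.* We have

$$T\,\mathbf EH_\alpha(X)^2=\int_0^\infty k_{n,\alpha}(\xi)^2\int w\,r(w\xi/T)\,G(dw)\,d\xi.$$

By Proposition 1(a), the inner integral is $c_\alpha m+O(\min(1,\sqrt{\xi/T}))$. Also $k_{n,\alpha}^2\le C\min(\xi^{-1/2},\xi^{-3/2})$. Proposition 3(c) now yields

$$\mathbf EH_\alpha(X)^2=\frac{c_\alpha m\,e(\eta)}{D_\alpha(1)^2\,T}\,(1+o(1)).\tag{4.4}$$

*The slope.* Let $\tilde u(z)=U_{n,\alpha}(1/z)$ and $u(w)=\tilde u(w/T)$. A change of variable gives

$$T\,\mathcal Au(w)=\mathcal A\tilde u(w/T)+\tilde u'(w/T)\log T.$$

By Proposition 3(a), $\tilde u(0)=\tilde u'(0)=0$, and the first three derivatives of $\tilde u$ are bounded. Hence $\mathcal A\tilde u$ is Lipschitz, uniformly in $n$, and $\mathcal A\tilde u(0)=\int_0^\infty U_{n,\alpha}$. Therefore

$$T\,\mathcal Au(w)=\int_0^\infty U_{n,\alpha}+O(wT^{-1}\log T).$$

Differentiate (4.2) at $a=\alpha$, as (4.1) and Proposition 1(b) permit. Apply (2.4), integrate against $G$, and use (4.3). This gives

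$$\mathbf E\Psi_n'(\alpha)=\frac1\alpha\int w\,\mathcal Au(w)\,G(dw)+O(n^{-1/2})=\frac m{\alpha T}\,(1+o(1)).\tag{4.5}$$

*The root.* For $\lambda=n^{-1/4}$ or $2n^{-1/4}$, the variable $1-\hat\psi(\lambda)$ is an average of independent terms in $[0,2]$. Its mean is $m\lambda^\alpha(1+O(\lambda^\alpha))\ge cn^{-1/2}$. By Bernstein's inequality, $|\tilde\alpha-\alpha|\le C(n^{-1/8}+n^{-\alpha/4})$ with probability $1-O(\exp(-cn^{1/4}))$.

Let $\Omega_n$ be the event on which

$$|\tilde\alpha-\alpha|\le h_n/2,\qquad |\Psi_n(\alpha)|\le n^{-1/8},$$

$$|\Psi_n'(\alpha)-\mathbf E\Psi_n'(\alpha)|\le n^{-1/8},\qquad \frac1n\sum_iF(X_i)\le\mathbf EF(X)+1.$$

Markov's inequality with fourth moments gives $\mathbf P(\Omega_n^c)=O(n^{-3/2})$.

Since $Th_n\to0$, (4.1) and (4.5) show that on $\Omega_n$ we have $\Psi_n'(a)=(1+o(1))\,m/(\alpha T)$ for all $|a-\alpha|\le2h_n$. Thus $\Psi_n$ has exactly one zero in this range, and it lies within $CTn^{-1/8}<h_n/2$ of $\alpha$. That zero is $\hat\alpha$, and

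$$\hat\alpha-\alpha=-(1+o(1))\,\frac{\alpha T}m\,\Psi_n(\alpha)\quad\text{on }\Omega_n,$$

with a deterministic bound on the $o(1)$ term.

By (4.3), (4.4) and (2.2), $(\alpha T/m)^2\,\mathbf E\Psi_n(\alpha)^2\sim\sigma_n^2$. The event $\Omega_n^c$ contributes negligibly on both sides, since $|\hat\alpha-\alpha|\le2$ and $\mathbf E\Psi_n(\alpha)^4=O(n^{-2})$. This proves the first claim.

The Lyapunov ratio of $\Psi_n(\alpha)$ is $O(T^2/n)$, which proves the second. For the third, (4.1) gives

$$\frac1n\sum_iH_{\hat\alpha}(X_i)^2=\mathbf EH_\alpha(X)^2+O_P(h_n),$$

and $h_n=o(1/T)$. ∎

Consequently $\hat\alpha\pm z_{\varepsilon/2}\,\hat\sigma_n$, with $z_{\varepsilon/2}$ the upper normal quantile, has asymptotic coverage $1-\varepsilon$ uniformly over $I\times\mathcal G$. Taking the sequence of Proposition 2 and then letting $\eta\to0$ proves the upper bound in Theorem 1.

## 5 Comparison with all other estimators

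We first show that no nearly unbiased moment equation improves on (3.5). Convex duality then turns this into a bound for arbitrary estimators. This use of duality follows the ideas of [8, 17]; the latter also combines it with complex analysis in mixture problems. In this section $\alpha$ is fixed.

**Proposition 4.** *Let $k\in L^2(0,\infty)$ and $U(\zeta)=\mathbf Ek(\zeta V)$. If $|U(\zeta)|\le C\zeta^Ne^{-\zeta}$ for $\zeta\ge2$, then*

$$\Big|\int_0^\infty U\Big|\le D_\alpha(1)\,\|k\|_2.$$

**Proof.** By the Cauchy–Schwarz inequality $|U(\zeta)|\le C\zeta^{-1/2}$, so $U$ is integrable. Since $\mathbf EV^{-1/2}<\infty$, we also have $U\in L^2$, with $\mathcal MU=M_\alpha\,\mathcal Mk$ on the line $s=1/2$.

The Hardy operator $U\mapsto\int_\zeta^\infty U(t)\,dt/t$ is bounded on $L^2$ and divides the Mellin transform by $q$. It preserves both $\int_0^\infty U$ and the assumed decay. Let $U_J$ be its $J$th iterate applied to $U$, where $J$ is so large that $D_\alpha(q)/q^J$ is bounded on the line.

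By (2.2), the function $A(q)=\mathcal MU(q)/(q^J\Gamma(q))$ is square integrable on the line. Hence $A(q)=\int_0^\infty\varphi(y)y^{-q}dy$, in the Plancherel sense, for some $\varphi\in L^2$. Comparing Mellin transforms shows that $U_J$ is the Laplace transform of $\varphi$.

For $0<t<1$, the function $\int_0^te^{(t-y)\zeta}\varphi(y)\,dy$ is entire of exponential type. It is bounded in the closed left half-plane. By the decay of $U_J$, it is also bounded on the positive axis. The Phragmén–Lindelöf theorem in the two remaining quadrants makes it constant, and its limit at $-\infty$ is zero. Thus $\varphi=0$ almost everywhere on $(0,1)$.

By the Paley–Wiener theorem, the Hardy space $H^2$ of $\operatorname{Re}q>1/2$ consists of the transforms $\int_1^\infty\phi(y)y^{-q}dy$ with $\phi\in L^2$. Evaluation at $q=1$ has norm at most one on this space, by the Cauchy–Schwarz inequality. We have shown that $A\in H^2$, and $A(1)=\int U_J=\int U$.

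For $\eta>0$, multiply $A$ by the bounded analytic function $q^Je^{-\eta(\sqrt q-1)}/D_\alpha(q)$. The product lies in $H^2$, and by (2.2) its norm is at most $\exp(\eta)\|k\|_2$. Evaluate it at $q=1$ and let $\eta\to0$. ∎

Now let $G$ have compact support in $(0,\infty)$, and write $m=m(G)$, $f=f_{\alpha,G}$ and $\dot f=\partial_\alpha f_{\alpha,G}$. By Proposition 1(b), $f$ is comparable to $(1+|x|)^{-d-\alpha}$.

**Proposition 5.** *Let $\ell\to\infty$, and let $g=g_\ell$ be real radial functions with $\int g^2f\le1$. Suppose that $u(w)=\int g\,p_{\alpha,w}$ satisfies*

$$|u(w)|\le Ce^{Q(w)-\ell},\qquad 1/\ell\le w\le b(\ell).\tag{5.1}$$

*Then $\limsup\,T(\ell)\big(\int g\dot f\big)^2\le m/v(\alpha)$.*

**Proof.** Pass to a sequence along which the upper limit is attained. Write $T=T(\ell)$ and $b=b(\ell)$, and define $k_\ell$ and $U_\ell$ by

$$g(x)=\sqrt T\,k_\ell(T|x|^{-\alpha}),\qquad U_\ell(\zeta)=T^{-1/2}u(T/\zeta).$$

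For $\zeta>0$ we have $U_\ell(\zeta)=\int k_\ell(\xi)\,r(\xi/\zeta)\,d\xi/\zeta$. By (2.3), $U_\ell$ is analytic in $\operatorname{Re}\zeta>0$, with

$$|U_\ell(\zeta)|\le C(\cos\arg\zeta)^{-N}\big(|\zeta|^{-1/2}+|\zeta|^{d/(2\alpha)}\big).\tag{5.2}$$

*Step 1: a limit function.* The density of $|X|^{-\alpha}$ is $r_G(y)=\int w\,r(wy)\,G(dw)$. It satisfies $r_G(0+)=c_\alpha m$ and $r_G(y)\ge c(1+y)^{-1-d/\alpha}$.

The functions $k_\ell(\xi)\sqrt{r_G(\xi/T)}$ lie in the unit ball of $L^2$, so a subsequence converges weakly. For fixed $\zeta>0$, the functions $r(\xi/\zeta)/\sqrt{r_G(\xi/T)}$ converge in $L^2$ by dominated convergence. Along the subsequence, therefore,

$$U_\ell(\zeta)\to U(\zeta)=\mathbf Ek(\zeta V)\quad(\zeta>0),\qquad\text{where }\|k\|_2^2\le\frac1{c_\alpha m}.\tag{5.3}$$

*Step 2: decay of the limit.* By (5.2), we can choose $C$ and $N$ so that

$$F(z)=\frac{U_\ell(z+1)}{C(z+1)^N}$$

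has modulus at most one in $\operatorname{Re}z\ge0$. Put

$$R=\frac Tb=\frac2\pi\,\frac\kappa{\kappa+1}\,\ell,\qquad \theta_\ell=\arcsin\frac R{T\ell-1},$$

and note that $\theta_\ell\to0$. After enlarging $C$, (5.1) and the monotonicity of $Q$ give

$$\log|F(R/\sin\theta)|\le-\ell\,(1-\mu\sin^\kappa\theta),\qquad \theta_\ell\le\theta\le\pi/2.\tag{5.4}$$

The map $z\mapsto Z=z/\sqrt{R^2-z^2}$ takes the right half-plane slit along $[R,\infty)$ conformally onto the right half-plane. It sends the two sides of the point $R/\sin\theta$ to $\pm i/\cos\theta$. The Poisson inequality for $\log|F|$ therefore gives, for $0<z<R$,

$$\log|F(z)|\le-\frac{2\ell}\pi\int_{\theta_\ell}^{\pi/2}(1-\mu\sin^\kappa\theta)\,\frac{Z\sin\theta\,d\theta}{1+Z^2\cos^2\theta}.\tag{5.5}$$

For fixed $z$ we have $Z\sim z/R$. Wallis' identity $\mu\int_0^{\pi/2}\sin^{\kappa+1}\theta\,d\theta=1/(\kappa+1)$ then shows that the right side of (5.5) tends to $-z$. Hence $|U(\zeta)|\le C\zeta^Ne^{-\zeta}$ for $\zeta>1$, and Proposition 4 applies to $U$.

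Since $\mu<1$, the right side of (5.5) is also at most $-c\ell\arctan(Z\cos\theta_\ell)\le-cz$ for all $0<z<R$. Together with (5.4), this gives

$$|U_\ell(\zeta)|\le C\zeta^Ne^{-c\min(\zeta,\ell)},\qquad 1\le\zeta\le T\ell.\tag{5.6}$$

*Step 3: the slope.* Note that $c\ell\le T\le C\ell^{1+1/\kappa}$. On any fixed compact interval in $(0,\infty)$, (5.6) thus gives $u=O(e^{-c\ell})$. By (2.3) and Cauchy's estimates, $u'''=O(1)$ there. Landau's interpolation inequality then gives $u',u''=O(e^{-c\ell})$. So, uniformly for $w$ in the support of $G$,

$$\begin{aligned}\sqrt T\,\mathcal Au(w)&=\sqrt T\int_1^\infty\frac{u(w+z)}{z^2}\,dz+o(1)\\&=\int_0^{T/(w+1)}\frac{U_\ell(\zeta)\,d\zeta}{(1-w\zeta/T)^2}+o(1).\end{aligned}$$

The last denominator is at least $(w+1)^{-2}$. By (5.6), the range $\zeta>\ell$ is negligible. On the remaining range, (5.2) and (5.6) provide an integrable bound. Hence $\sqrt T\mathcal Au(w)\to\int U$ boundedly, and (2.4) yields

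$$\sqrt T\int g\dot f\to-\frac m\alpha\int_0^\infty U.$$

By Proposition 4, (5.3) and (2.2), the square of this limit is at most $mD_\alpha(1)^2/(\alpha^2c_\alpha)=m/v(\alpha)$. ∎

We use the van Trees inequality [10] in the following form, which corresponds to the prior density $(2/\Delta)\sin^2(\pi t/\Delta)$.

**Result 2.** *Let $f_t$, $0\le t\le\Delta$, be positive densities, continuously differentiable in $t$, with $\int\partial_tf_t=0$ and Fisher information at most $J$. Then every estimator of $t$ from $n$ independent observations has maximal mean squared error at least $(nJ+4\pi^2/\Delta^2)^{-1}$.*

**Proof of the lower bound in Theorem 1.** Choose $\alpha$ in the interior of $I$ with $|\alpha-\alpha_0|<\delta$. Let $G$ be $G_0$ conditioned on a compact subinterval of $(0,\infty)$. Take the subinterval so large that (1.3) remains strict and $\|G-G_0\|_{TV}<\delta$.

Consider the Hilbert space of real radial functions $y$ with $\int y=0$ and $\|y\|^2=\int y^2/f<\infty$. It contains $\dot f$, and it contains the symmetric convex set $\mathcal K_\ell$ of all functions

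$$y_\nu=\int(p_{\alpha,w}-f)\,\nu(dw),$$

where $\nu$ is a signed measure on $[1/\ell,b(\ell)]$ with $\int e^Qd|\nu|\le e^\ell$.

Let $d_\ell$ be the distance from $\dot f$ to $\mathcal K_\ell$. If $d_\ell>0$, projection onto the closure of $\mathcal K_\ell$ gives a unit vector $gf$ such that

$$d_\ell=\int g\dot f-\sup_{y\in\mathcal K_\ell}\int gy=\int g\dot f-e^\ell\sup_{1/\ell\le w\le b(\ell)}e^{-Q(w)}\Big|\int g\,p_{\alpha,w}\Big|.$$

It follows that $d_\ell\le\int g\dot f$, and that (5.1) holds with $C=\|\dot f\|$. By Proposition 5, we can therefore choose $\nu=\nu_\ell$ as above with

$$\|\dot f-y_\nu\|^2\le\frac{m+o(1)}{v(\alpha)\,T(\ell)}.\tag{5.7}$$

Fix $0<\varepsilon<1/4$, and take $\ell=(\frac12-2\varepsilon)\log n$ and $\Delta=n^{-1/2+\varepsilon}$, so that $\Delta e^\ell=n^{-\varepsilon}$. For $0\le t\le\Delta$ define

$$\pi_t=\Delta|\nu|+t\nu,\qquad G^t=\big(1-\pi_t(\mathbb R)\big)G+\pi_t,\qquad f_t=f_{\alpha-t,\,G^t}.$$

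The measure $\pi_t$ is nonnegative, and $\int e^Qd\pi_t\le2n^{-\varepsilon}$. For large $n$, every pair $(\alpha-t,G^t)$ therefore lies in $I\times\mathcal G$ and in the prescribed neighborhood. Also $m(G^t)\to m$ uniformly in $t$.

By Proposition 1(b), $f_t\ge(1-o(1))f$ uniformly in $x$ and $t$. Here we use $t\ge0$, so that the tail only becomes heavier. Furthermore,

$$\partial_tf_t=-\int\partial_ap_{a,w}\big|_{a=\alpha-t}\,G^t(dw)+\int\big(p_{\alpha-t,w}-f_{\alpha-t,G}\big)\,\nu(dw).$$

For the values of $a$ and $w$ involved, Proposition 1(b) bounds the first two $a$-derivatives of $p_{a,w}(x)$ by

$$C\ell^N(1+|x|)^{-d-\alpha+\Delta}\log^2(2+|x|).$$

This function has norm $O(\ell^N)$ in $L^2(dx/f)$. Hence $\int\partial_tf_t=0$ and

$$\|\partial_tf_t+\dot f-y_\nu\|\le C\ell^N(\Delta+\Delta e^\ell)=o\big(T(\ell)^{-1/2}\big).$$

By (5.7), the Fisher information of $f_t$ is thus at most $(m+o(1))/(v(\alpha)T(\ell))$, uniformly in $t$. Since $\Delta^{-2}=o(n/T(\ell))$, Result 2 shows that every estimator has maximal mean squared error at least

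$$(1-o(1))\,\frac{v(\alpha)\,T(\ell)}{n\,m}$$

on this path. Finally, $T(\ell)=(1-4\varepsilon)^{1+1/\kappa}\,T(\frac12\log n)$. Letting $\varepsilon\to0$ completes the proof. ∎

## 6 Concluding remarks

The index of a Linnik-type law can be estimated almost at the parametric rate without specifying the mixing law, and Theorem 1 gives the exact price. Attaining the sharp constant requires knowledge of $\kappa$ and $\beta$, but not of $K$, $m_0$ or $I$.

If no constants are to be selected, as in [5], one can use (3.1) with $\eta=1$. By Theorem 2, this single procedure gives asymptotically valid intervals for every $\alpha\in(0,2)$ and every $W$ with an exponential moment. Its rate is within a factor of order $\sqrt{\log\log n}$ of $(\log n)/\sqrt n$.

Isotropy is needed only for the constant. If $S$ is any symmetric stable vector, each nondegenerate coordinate of $X$ follows (1.2) with $d=1$ and a rescaled $W$, so the same rates are attained.

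All of these results are asymptotic, and we have not examined finite-sample performance. The boundary $\alpha=2$, an unknown location, and skewed laws such as the Mittag-Leffler distributions are not covered and deserve separate study.
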